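# Learning Equilibrium with Blind Punishment in Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource selection game with $n$ players, $K$ resources and unknown costs is played repeatedly. In the known learning equilibria, the players who punish a deviator rely on the costs they observe. We ask what can be enforced by *blind* punishments, which are deterministic and never look at a cost. The answer is a single outcome. Every pure learning equilibrium with blind punishments attains the optimal social cost and divides it equally, and such an equilibrium exists. In our construction, the total gain from a deviation over any horizon is at most $K/n+2n^4$ times the upper bound on the costs. The term $K/n$ is optimal among all pure learning equilibria, blind or not. We also determine all the guarantees that blind punishments can provide.

## 1. Introduction

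Each of $n$ players chooses one of $K$ resources, and a resource $k$ that attracts $l$ players charges each of them $c_k(l)$. This is a *resource selection game*, the simplest kind of congestion game (Rosenthal 1973). When the game is repeated and its costs are unknown, the players need learning algorithms. These form a *learning equilibrium* (Brafman & Tennenholtz 2004) if no player gains by replacing her algorithm, whatever the costs turn out to be.

Ashlagi, Monderer, and Tennenholtz (2007) constructed a socially optimal learning $\epsilon$-equilibrium for these games. Most of their algorithm, LE-RS, deals with one difficulty: after a deviation, the other players must learn enough about the costs to punish, and the deviator can obstruct their experiments. Tennenholtz and Zohar (2009) extended the existence result to symmetric congestion games and to weaker monitoring, again with punishers who use observed costs.

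We ask what can be enforced if the punishers learn nothing. Call a punishment *blind* if it is a deterministic function of the deviator's moves. One might expect blind punishments to enforce nothing, or else a range of outcomes, as in a folk theorem. We prove that they enforce exactly one outcome: every player pays a $1/n$ share of the optimal social cost (Theorems 1 and 3). Thus efficiency and fairness follow from the equilibrium condition. This happens although other guarantees can also be achieved blindly, and we describe them all (Theorem 4).

Blindness does not slow the players down. With costs bounded by 1, the analysis of LE-RS gives an $\epsilon$-equilibrium after a number of stages of order at least $n^3K/\epsilon$. Our algorithm, LE-BP, needs $(K/n+2n^4)/\epsilon$ stages. It is deterministic, and it needs neither $\epsilon$ nor the bound on the costs as input. Every pure learning equilibrium needs $(K/n-1)/\epsilon$ stages, and for large $K$ randomization saves at most a constant factor (Theorem 2).

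The closest work on playing without payoffs concerns two players. Feldman, Kalai, and Tennenholtz (2010) showed that a player who sees no payoffs can nearly match her opponent in any symmetric two-person game. Duersch, Oechssler, and Schipper (2014) proved that tit-for-tat does so with bounded total loss exactly in potential games (see also Ueda 2021), and they left $n$ players for further research. Our Lemma 1 is an $n$-player version of their telescoping argument, and Theorem 5 extends their characterization. For more players, strategies that equalize payoffs are known in two-action social dilemmas (Hilbe et al. 2014), while in general one player cannot secure an equal share against many (Ge et al. 2024). Here many players face one.

Punishing in all games at once is an approachability problem (Blackwell 1956), and the general theory allows a total loss of order $\sqrt t$ in $t$ stages. To keep the loss bounded we adapt an idea from carpool scheduling, namely to control the imbalance of every set of participants (Fagin & Williams 1983; Coppersmith et al. 2011). Deterministic carpool bounds must grow with the number of participants (Ajtai et al. 1998), which here would be $nK$. Lemmas 2 and 3 remove the dependence on $K$.

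## 2. Background: learning equilibrium and blind punishment

Fix players $N=\{1,\dots,n\}$ and resources $R=\{1,\dots,K\}$, with $n,K\ge2$. We measure costs in units of their upper bound. Thus $\mathcal M$ is the class of games $G=(c_k)_{k\in R}$ with
$$0<c_k(1)\le\dots\le c_k(n)\le1 .$$
The *social cost* of an action profile is the sum of the players' costs. Its minimum is $S(G)$, and the *equal share* is $\hat S(G)=S(G)/n$.

An unknown $G\in\mathcal M$ is played at stages $1,2,\dots$. After each stage, a player sees all the actions and her own cost. A strategy maps her observations to a mixed action, and it is *pure* if it never randomizes. Let $C^i(G,\mathbf f,t)$ be the expected average cost of player $i$ over the first $t$ stages under the strategy profile $\mathbf f$.

**Definition 1** *The profile $\mathbf f$ is a* learning $\epsilon$-equilibrium from stage $T$ *if for every $t\ge T$, $G\in\mathcal M$, player $i$ and strategy $g_i$,*
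$$C^i(G,\mathbf f,t)\le C^i(G,(g_i,\mathbf f_{-i}),t)+\epsilon .$$
*It is* $\epsilon$-optimal from stage $T$ *if $\sum_iC^i(G,\mathbf f,t)\le S(G)+\epsilon$ for all such $t$ and $G$. It is a* learning equilibrium *if, for every $\epsilon>0$, it is a learning $\epsilon$-equilibrium from some stage.*

We call a deviator the *adversary*, and the other players the *punishers*.

**Definition 2** *A* blind punishment *maps every finite sequence of actions of the adversary to the next action profile of the punishers. It* guarantees *$v:\mathcal M\to\mathbb R$ if, for every $G$ and every sequence of his actions, the lower limit of his average cost is at least $v(G)$.*

*In a pure profile $\mathbf f$, player $i$* faces blind punishment *if, for every sequence of her actions that departs from $\mathbf f$ at stage 1, the resulting actions of the others are the same in all games of $\mathcal M$.*

The last condition concerns only deviations at stage 1, which is all that Theorem 3 needs. Our algorithm punishes every detected deviation blindly.

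## 3. Resource Selection Games

We begin with a fact that shortens exploration.

**Observation 1** *Let $K\ge n$, and let $Q$ consist of $n$ resources with the smallest values of $c_k(1)$. Some socially optimal profile uses only resources in $Q$.*

Indeed, if a player is outside $Q$, then some resource in $Q$ is empty, and moving her there raises nobody's cost.

A *load vector* is a vector in $\mathbb Z_{\ge0}^K$ that records the number of players on each resource. We write $|x|=\sum_kx_k$, and $e_k$ for the $k$-th unit vector. Throughout, $|x|=n-1$ and $|y|=n$. Our punishments have the following form.

#### Replacement Process

At stage $t$ the punishers have load vector $x^t$. The adversary plays $k_t$, which produces $y^t=x^t+e_{k_t}$. A resource $r_t$ with $y^t_{r_t}\ge1$ is then *released*. If $r_t=k_t$, no punisher moves. Otherwise, the punisher of lowest index on $r_t$ moves to $k_t$. In both cases $x^{t+1}=y^t-e_{r_t}$.

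Up to a constant, the adversary pays the costs of the released resources. These are chosen *after* he has moved.

**Lemma 1** *For every $G\in\mathcal M$, every run of the Replacement Process and every $t$,*
$$\sum_{\tau\le t}c_{k_\tau}(y^\tau_{k_\tau})\ \ge\ \sum_{\tau\le t}c_{r_\tau}(y^\tau_{r_\tau})-(n-1).$$

*Proof.* For a load vector $u$, let $\Phi(u)=\sum_k\sum_{l=1}^{u_k}c_k(l)$ be Rosenthal's potential. Then
$$c_{k_\tau}(y^\tau_{k_\tau})=\Phi(y^\tau)-\Phi(x^\tau),\qquad c_{r_\tau}(y^\tau_{r_\tau})=\Phi(y^\tau)-\Phi(x^{\tau+1}).$$
The first sum minus the second is therefore $\Phi(x^{t+1})-\Phi(x^1)\ge-(n-1)$. $\square$

If the punishers had a common lottery, they could release $r$ with probability $y_r/n$. The expected released cost would be $\frac1n\sum_ry_rc_r(y_r)\ge\hat S(G)$, in all games at once. The model provides no such lottery, and the next two lemmas replace it by a deterministic rule.

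Let $A=\{0,\dots,n\}^K$, ordered coordinatewise. One may think of $a\in A$ as the game in which resource $k$ is free up to load $a_k$ and costs 1 above it. Given $y$ and a resource $r$ with $y_r\ge1$, put $\hat y_k=\max\{y_k,1\}$ and define
$$\kappa_y(a)=\min\Big\{1,\ \frac1n\sum_{k:\,a_k\ge\hat y_k}\hat y_k\Big\},\qquad d_{y,r}(a)=\mathbf 1[a_r\ge y_r]-\kappa_y(a).$$
For $G\in\mathcal M$ and $s\in[0,1]$, define $a^G(s)\in A$ by $a^G_k(s)=|\{l:c_k(l)\le s\}|$. By monotonicity, $a^G_k(s)\ge l$ if and only if $c_k(l)\le s$.

**Lemma 2** *For every $G$, every $y$ and every $r$ with $y_r\ge1$,*
$$\hat S(G)-c_r(y_r)\le\int_0^1d_{y,r}(a^G(s))\,ds .$$

*Proof.* Form a list with $\hat y_k$ copies of $c_k(\hat y_k)$ for each $k$. It has at least $n$ entries. Select the $n$ smallest, and for each selected entry place one player on the corresponding resource. The load on $k$ is at most $\hat y_k$, so $S(G)$ is at most the sum of the selected entries. Exactly $n\,\kappa_y(a^G(s))$ of these entries are at most $s$. Hence
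$$\hat S(G)\le\int_0^1\big(1-\kappa_y(a^G(s))\big)\,ds .$$
Now subtract $c_r(y_r)=\int_0^1\big(1-\mathbf 1[a^G_r(s)\ge y_r]\big)\,ds$. $\square$

Let $\Delta(p)=2\max\{n^2-p,0\}$ and $h(j)=\sum_{p=1}^j\Delta(p)$. Then $h$ is concave, and $0\le h\le n^4-n^2$. Call $D:A\to\mathbb R$ *admissible* if $D(a)\le h(|a|)$ for all $a$, and $D$ is supermodular:
$$D(a)+D(a')\le D(a\wedge a')+D(a\vee a')\quad\text{for all }a,a'\in A.$$
The zero function is admissible.

**Lemma 3** *For every admissible $D$ and every $y$, there is a resource $r$ with $y_r\ge1$ such that $D+d_{y,r}$ is admissible.*

*Proof.* The sum in the definition of $\kappa_y$ is a sum of nondecreasing functions of single coordinates. Since $\min\{1,\cdot\}$ is concave, $\kappa_y$ is submodular. The indicator in $d_{y,r}$ depends on one coordinate. Hence $D+d_{y,r}$ is supermodular for every $r$.

Suppose that for every $r$ with $y_r\ge1$ there is $a^r\in A$ with $D(a^r)+d_{y,r}(a^r)>h(|a^r|)$. Then $0<d_{y,r}(a^r)\le1$, and so
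$$a^r_r\ge y_r,\qquad\kappa_y(a^r)<1,\qquad D(a^r)>h(|a^r|)-1.\tag{1}$$

First, $\kappa_y(a)<1$ implies $|a|\le n^2-1$. Indeed, at most $n-1$ coordinates then satisfy $a_k\ge\hat y_k$, and they contribute at most $n(n-1)$ to $|a|$. The others contribute at most $\sum_k(\hat y_k-1)\le n-1$.

Second, the vectors $a^r$ do not form a chain. If they did, then by (1) the largest would dominate $y$, and $\kappa_y$ would equal 1 there.

Let $a,a'$ be two incomparable vectors among them. Put $p=|a\wedge a'|$ and $m=|a|-p$. Then $m\ge1$, $|a'|\ge p+1$, $|a\vee a'|=|a'|+m$ and $p+2\le n^2$. Since $\Delta$ is nonincreasing,
$$\begin{aligned}h(|a|)+h(|a'|)-h(|a\wedge a'|)-h(|a\vee a'|)&=\sum_{j=1}^m\big[\Delta(p+j)-\Delta(|a'|+j)\big]\\&\ge\Delta(p+1)-\Delta(p+2)=2.\end{aligned}$$
Together with (1), this gives
$$D(a)+D(a')>h(|a\wedge a'|)+h(|a\vee a'|)\ge D(a\wedge a')+D(a\vee a'),$$
which contradicts supermodularity. $\square$

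## 4. A description of the LE-BP algorithm

**On-path.** The players divide the resources among themselves, and each tries her resources alone. Each then nominates her $n$ cheapest resources by playing them. By Observation 1, the nominees suffice for a social optimum. Player 1 measures the nominees at all loads, and announces an optimal profile through her actions. The players then rotate through this profile, as they do in LE-RS.

Nominations and announcements depend on private observations, and they are not checked. A false report can only lead to a rotation through some other profile, in which the liar pays a $1/n$ share of its social cost.

**Off-path.** Every other move is determined by the public history. A player who fails to make such a move becomes the adversary. The others then discard what they have learned and run the Replacement Process, using Lemma 3 to decide which resource to release.

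## 5. The LE-BP algorithm: full specification

Moves marked as *reports* may be any resource. All other moves before the Punishing phase are *prescribed*. If $K\le n$, set $R'=R$ and skip the first two phases.

**Screening.** Fix a partition of $R$ into nonempty sets $R_1,\dots,R_n$ of size at most $\lceil K/n\rceil$. For $\lceil K/n\rceil$ stages, player $i$ plays the members of $R_i$ in increasing order, repeating the last if necessary.

**Nominating.** For $n$ stages, player $i$ *reports* the $\min\{n,|R_i|\}$ members of $R_i$ with the smallest $c_k(1)$. She breaks ties by index, and repeats the last if necessary. Let $R'$ be the set of all resources played in this phase.

**Measuring.** For each $k\in R'$ in increasing order and each $l=1,\dots,n$, there is one stage in which players $1,\dots,l$ play $k$ and the others play $k+1\pmod K$.

**Announcing.** Player 1 chooses a profile of least social cost in $(R')^n$, with a fixed tie-breaking rule. She *reports* its $n$ entries in $n$ stages, while the others play resource 1. Let $z_1,\dots,z_n$ be the resources she actually played.

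**Rotating.** At the $j$-th stage of this phase, player $i$ plays $z_{i+j\ (\mathrm{mod}\ n)}$.

**Punishing.** The first player who fails to make a prescribed move is the adversary, with ties broken by index. From the next stage on, the others run the Replacement Process forever. They start on resource 1, with $D=0$. After observing the loads $y$, they release the least $r$ provided by Lemma 3 and replace $D$ by $D+d_{y,r}$. The adversary's own algorithm tells him to play resource 1.

The function $D$ need not be stored, since its values can be computed from the history. Testing a candidate $r$ means minimizing the submodular function $h(|a|)-D(a)-d_{y,r}(a)$ over a product of chains. This takes time polynomial in $n$, $K$ and the number of stages played (Schrijver 2000). Player 1 can find her profile by dynamic programming.

## 6. Analysis

We first show that blind punishments enforce the equal share.

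**Theorem 1** *Let $\mathbf f$ be the pure profile in which all players use LE-BP. Every player faces blind punishment, and for every $G\in\mathcal M$, $t\ge1$, player $i$ and strategy $g_i$,*
$$C^i(G,\mathbf f,t)\le C^i(G,(g_i,\mathbf f_{-i}),t)+\frac{K/n+2n^4}{t},\qquad\sum_jC^j(G,\mathbf f,t)\le S(G)+\frac{K+2n^4}{t}.$$

*Proof.* All moves at stage 1 are prescribed, and the Punishing phase uses no costs. Hence every player faces blind punishment.

Write $\hat S=\hat S(G)\in(0,1]$. Whatever is reported, $|R'|\le n^2$. The first four phases therefore last at most $E=\lceil K/n\rceil+2n+n^3$ stages.

**Claim 1:** In the first $u$ stages of the Punishing phase, the adversary pays at least $u\hat S-n^4$.

After these stages, $D=\sum_{\tau\le u}d_{y^\tau,r_\tau}$ is admissible. By Lemma 2,
$$u\hat S-\sum_{\tau\le u}c_{r_\tau}(y^\tau_{r_\tau})\le\int_0^1D(a^G(s))\,ds\le n^4-n^2 .$$
Lemma 1 loses a further $n-1$ at most.

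**Claim 2:** In every play in which the others follow $\mathbf f$, player $i$ pays at least $(t-E-n)\hat S-n^4$ in the first $t$ stages.

Discard the first four phases, the stage at which $i$ is caught (if any), and the at most $n-1$ stages of an unfinished cycle of rotation. At least $t-E-n$ stages remain. They consist of full cycles of $n$ stages and of punishment stages. In a full cycle, $i$ pays the social cost of $(z_1,\dots,z_n)$, which is at least $n\hat S$. Claim 1 covers the punishment stages.

**Claim 3:** If all players follow $\mathbf f$, each pays at most $t\hat S+(E+n)(1-\hat S)$ in the first $t$ stages.

If $K>n$, order the resources by $c_k(1)$, with ties broken by index. Each of the first $n$ is nominated by the player who screened it. So $R'$ supports a social optimum, by Observation 1. This is trivially true if $K\le n$. Player 1 observes $c_k(l)$ for all $k\in R'$ and all $l$, so $(z_1,\dots,z_n)$ is optimal. A full cycle then costs each player exactly $n\hat S$. At most $E+n$ stages lie outside full cycles, and each costs her at most 1.

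By Claims 2 and 3, the total gain from a deviation is at most
$$E+n+n^4\le K/n+1+3n+n^3+n^4\le K/n+2n^4 .$$
Under $\mathbf f$, the social cost equals $S(G)$ at all but $E$ stages. Its total excess is thus at most $nE\le K+2n^4$. $\square$

Both leading terms are optimal, even for punishers who use their observations.

**Theorem 2** *Let $0<\epsilon<1/2$, and let $\mathbf f$ be any learning $\epsilon$-equilibrium from stage $T$. Then $T\ge\lfloor K/(2n)\rfloor/(2\epsilon)$. If $\mathbf f$ is pure, then $T\ge(K/n-1)/\epsilon$. For a profile that is $\epsilon$-optimal from stage $T$, these bounds hold with an extra factor $n$.*

*Proof.* Let all costs in $G_0$ be 1. Let $G_k$ differ from $G_0$ only in that resource $k$ has a small constant cost $\delta$. Until $k$ is first played, the play has the same distribution in the two games.

At most $nL$ resources are played in the first $L$ stages. If $\mathbf f$ is pure and $L=\lceil K/n\rceil-1$, some $k$ is unplayed in these stages of $G_0$ with probability $p=1$. For general $\mathbf f$ and $L=\lfloor K/(2n)\rfloor$, some $k$ is unplayed with probability at least $p=1/2$.

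In either case, every player has
$$C^i(G_k,\mathbf f,T)\ge\delta+(1-\delta)\,p\,\min\{T,L\}/T ,$$
whereas always playing $k$ costs $\delta$. Letting $\delta\to0$ gives $p\min\{T,L\}\le\epsilon T$. Since $\epsilon<p$, the minimum is $L$, and so $T\ge pL/\epsilon$. For the last statement, sum the displayed inequality over the players and use $S(G_k)=n\delta$. $\square$

Next we prove the converse of Theorem 1. It makes no assumption of efficiency or symmetry on $\mathbf f$.

**Theorem 3** *Let $\mathbf f$ be a pure learning $\epsilon$-equilibrium from stage $T$. If player $i$ faces blind punishment, then for every $G\in\mathcal M$ and $t\ge T$,*
$$C^i(G,\mathbf f,t)\le\hat S(G)+(n^2+1)\epsilon+1/t .$$
*Consequently, in a pure learning equilibrium in which all players face blind punishment, $C^i(G,\mathbf f,t)\to\hat S(G)$ for every $i$, uniformly in $G$.*

*Proof.* Fix $G$ and $t\ge T$, and let $y$ be the load vector of a social optimum of $G$. We construct a sequence of actions $k_1,k_2,\dots$ for player $i$.

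Let $k_1$ differ from her first action under $\mathbf f$. For $\tau\ge2$, blindness implies that $k_1,\dots,k_{\tau-1}$ determine the load vector $x^\tau$ of the others, independently of the game. Since $|x^\tau|<|y|$, we can choose $k_\tau$ with $x^\tau_{k_\tau}<y_{k_\tau}$. Let $g_i$ play this fixed sequence. In *every* game, at each stage $\tau\ge2$, the resource $k_\tau$ then has load at most $y_{k_\tau}$. Put
$$w_k=\tfrac1t\,\big|\{2\le\tau\le t:k_\tau=k\}\big| .$$
Note that $w_k=0$ when $y_k=0$.

**Claim 4:** If $y_k\ge1$, then $w_k\le y_k/n+n\epsilon$.

Let $m=y_k$. Consider the game in which resource $k$ costs 0 up to load $m$ and costs $1-m/n$ above it, while every other resource always costs 1. Its optimal social cost is $n-m$. Indeed, load $l\le m$ on $k$ gives social cost $n-l$, and at a larger load everyone pays at least $1-m/n$. Apply $c\mapsto\delta+(1-\delta)c$ to all its costs, with $0<\delta<1$. The result is a game $H\in\mathcal M$ with
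$$\hat S(H)=\delta+(1-\delta)(1-m/n).$$

In $H$, always playing $k$ costs at most $\hat S(H)$ per stage. Hence $C^j(H,\mathbf f,t)\le\hat S(H)+\epsilon$ for every $j$. These $n$ numbers sum to at least $n\hat S(H)$, so
$$\hat S(H)-(n-1)\epsilon\le C^i(H,\mathbf f,t)\le C^i(H,(g_i,\mathbf f_{-i}),t)+\epsilon\le\delta+(1-\delta)(1-w_k)+\epsilon .$$
Thus $(1-\delta)(w_k-m/n)\le n\epsilon$. Since $w_k$ does not depend on $\delta$, the claim follows.

Now return to $G$. At most $n$ resources have $y_k\ge1$, so
$$C^i(G,\mathbf f,t)-\epsilon\le C^i(G,(g_i,\mathbf f_{-i}),t)\le\frac1t+\sum_{k:\,y_k\ge1}w_kc_k(y_k)\le\frac1t+\hat S(G)+n^2\epsilon .$$
This is the first statement. If every player pays at most $\hat S(G)+\eta$, then each pays at least $\hat S(G)-(n-1)\eta$, which gives the second. $\square$

**Both hypotheses are needed.** Let $n=K=2$. The players first play all four action profiles, so both learn $G$. They then rotate through an optimum, except in one game $G^*$, where they play inefficiently. This is a learning equilibrium provided that, in every game, the punishment holds a deviator to his on-path average, up to a uniformly bounded expected total loss. We give two such punishments.

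(i) *Deterministic, but using costs.* In $G^*$, let $c_1(1)=1/2$ and let all other costs be 1. On path, both players stay on resource 1. The punisher estimates $c_k(1)$ as 0 until she observes it, and she plays a resource $k$ of least estimate. Except at the at most two stages at which an estimate changes, the adversary pays an entry of the cost table other than $c_k(1)$ and at least as large. So he pays at least the second smallest entry. This entry equals 1 in $G^*$. It is always at least $\hat S(G)$, because in some profile neither player pays more.

(ii) *Ignoring costs, but randomized.* In $G^*$, let $c_k(l)=l/2$. On path, the players share a resource at every fourth stage. The punisher plays one of the adversary's last two actions, with equal probabilities. When he plays $k$ and she plays $k'$, his cost exceeds hers by $c_k(1)-c_{k'}(1)$. The expected sum of these differences telescopes. So he pays half the social cost, and hence at least $\hat S(G)$ per stage, up to a bounded total. Moreover, two of any three consecutive actions of his coincide. Any two consecutive stages therefore contain at least half a shared stage in expectation, as required in $G^*$.

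Theorem 3 does not hold for lack of other blind punishments. A *weight system* $w$ assigns to each $y$ a probability distribution $w(y)$ on $\{k:y_k\ge1\}$. Let
$$v_w(G)=\min_y\sum_{k:\,y_k\ge1}w_k(y)\,c_k(y_k).$$

**Theorem 4** *A function $v:\mathcal M\to\mathbb R$ is guaranteed by some blind punishment if and only if $v\le v_w$ for some weight system $w$. In that case a Replacement Process guarantees it.*

*Proof.* Suppose a blind punishment guarantees $v$. Fix $y$, and let the adversary always play the least $k$ with $x^t_k<y_k$. His sequence of actions does not depend on the game, and playing $k$ costs him at most $c_k(y_k)$. Let $w(y)$ be a limit point of his empirical frequencies. Then $v(G)\le\sum_kw_k(y)c_k(y_k)$ for every $G$. Doing this for every $y$ gives $v\le v_w$.

Conversely, given $w$, fix for each $y$ a sequence in $\{k:y_k\ge1\}$ with limiting frequencies $w(y)$. At the $j$-th occurrence of $y$, release the $j$-th term of its sequence. There are finitely many $y$, so the released costs of the first $t$ stages sum to at least $t\,v_w(G)-o(t)$. Now apply Lemma 1. $\square$

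The equal share corresponds to $w(y)=y/n$, and it cannot be raised in one game without being lowered in another. Indeed, if $v_w\ge\hat S$, then the games $H$ of Claim 4 give $w_k(y)\le y_k/n$ for all $y$ and $k$, so $w(y)=y/n$. The punishers of LE-RS impose the largest individual cost in a Nash equilibrium. This is always at least $\hat S(G)$ and is sometimes larger, so no blind punishment guarantees it.

Finally, we identify the games in which replacement works. Consider any finite symmetric $n$-person game with action set $R$. Let $c(k,x)$ be the cost of playing $k$ when the others have load vector $x$. In *group tit-for-tat*, after each stage one punisher is drawn publicly and uniformly, and she switches to the adversary's last action. For $n=2$ this is tit-for-tat. Let $\rho(k,x)$ be the adversary's cost minus the mean cost of the punishers. The rule is *unbeatable* if the expected sum of $\rho$ is bounded below, over all horizons, initial positions and strategies of the adversary.

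**Theorem 5** *In a finite symmetric game, group tit-for-tat is unbeatable if and only if the game has an exact potential in the sense of Monderer and Shapley (1996).*

*Proof.* An exact potential of a symmetric game can be averaged over the permutations of the players. So a potential exists if and only if
$$c(k,x)=\Phi(x+e_k)-\Psi(x)\tag{2}$$
for some functions $\Phi$ and $\Psi$.

Let $x'$ be the punishers' next load vector. Under (2), the drawn punisher has just paid $\Phi(x+e_k)-\Psi(x')$. Hence $\rho(k,x)=\mathbb E[\Psi(x')]-\Psi(x)$, and the expected sum telescopes.

Conversely, suppose the rule is unbeatable. Let $V_t(x)$ be the least expected sum of $\rho$ over $t$ stages from $x$. These numbers are bounded below. Suppose the initial positions and all the adversary's actions are independent and uniform. Then the $n$ actions at every stage are independent and uniform, so $\rho$ has mean zero. Thus a fixed average of the numbers $V_t(x)$, with positive weights, is at most zero, and they are bounded above as well.

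Put $V=\limsup_tV_t$. From $V_{t+1}(x)\le\rho(k,x)+\mathbb E[V_t(x')]$ we obtain
$$V(x)\le\rho(k,x)+\mathbb E[V(x')]\quad\text{for all }k,x.$$
Under independent uniform actions the two sides have the same mean, so equality holds for all $k$ and $x$.

Let $y=x+e_k$, let $W(y)$ be its social cost, and let $F(y)=\sum_{r:\,y_r\ge1}y_rV(y-e_r)$. Then
$$(n-1)\rho(k,x)=n\,c(k,x)-W(y),\qquad(n-1)\,\mathbb E[V(x')]=F(y)-V(x).$$
Substituting gives $c(k,x)=\big(W(y)-F(y)\big)/n+V(x)$, which has the form (2). $\square$

Under (2), Lemma 1 holds with $\max\Psi-\min\Psi$ in place of $n-1$. The second half of the proof of Theorem 4 therefore gives one blind punishment that guarantees the equal share in all symmetric potential games on $R$. These include the symmetric congestion games, with arbitrary cost functions.

We have not determined the best dependence on $n$ in Claim 1. It is at least linear when $K\ge2n$. In each of the first $m=\lfloor n/2\rfloor$ stages of any blind punishment, the adversary can play an empty resource that he has not played before. Give these resources $c_k(1)=\delta$, and let all other costs be 1. He pays $m\delta$, while $m\hat S(G)\ge m(n-m)/n$. The gap between about $n/4$ and $n^4$ remains open.
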